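# On the Existence of Minimal Exhausters

Claude

*Autonomous unpublished manuscript*

We prove that every upper semicontinuous positively homogeneous function on $R^n$ has an upper exhauster that is minimal by inclusion. For the stronger notion of minimality, which also restricts the shape of the sets, we obtain a dichotomy. Among positively homogeneous functions on $R^n$, $n\ge 2$, with a given concave modulus of continuity $\omega$ on the unit sphere, the Baire-typical function has continuum many minimal exhausters if $\omega(t)/t\to\infty$ as $t\downarrow0$, and has none otherwise.

## 1. Introduction

Exhausters, due to Demyanov [2], describe a positively homogeneous (p.h.) function $h:R^n\to R$ by means of convex sets. For a nonempty compact convex set $C\subset R^n$ write $p_C(g)=\max_{v\in C}(v,g)$. A family $E^*$ of such sets is an *upper exhauster* of $h$ if

$$h(g)=\inf_{C\in E^*}p_C(g)\quad\forall g\in R^n. \tag{1}$$

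A family $E_*$ is a *lower exhauster* of $h$ if $\{-C\mid C\in E_*\}$ is an upper exhauster of $-h$. By a theorem of Demyanov and Rubinov, an upper exhauster exists exactly when $h$ is upper semicontinuous (see [5] for the history).

One function has many exhausters, and Roshchina [10] distinguished two senses in which one of them can be minimal. An exhauster is *minimal by inclusion* if none of its sets can be discarded; this notion goes back to [3]. It is *minimal* if, in addition, none of its sets can be made smaller. Conditions for minimality and methods of reduction are given in [1, 10, 11, 12]. Grzybowski, Pallaschke and Urbański [7] found a minimality criterion for finite exhausters and showed that minimal exhausters need not be unique. The reduction of infinite families is studied in [6]. Gorokhovik [5] proved that every upper semicontinuous p.h. function has an exhauster none of whose sets can be made smaller. That exhauster consists of all such sets and is usually highly redundant.

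At the end of [10] the function $-\|g\|$ on the plane is suggested as one without a minimal upper exhauster. This raises two questions that, to our knowledge, have not been considered. Is the first requirement, that no set be redundant, already an obstacle to existence? And is a function without a minimal exhauster the exception or the rule?

The first requirement is never an obstacle: every function that has an upper exhauster has one that is minimal by inclusion (Theorem 2.4). For $-\|g\|$ it can be written down explicitly, with one disc for each primitive lattice vector.

The answer to the second question depends on regularity, and it is irregularity that helps. Let $n\ge2$ and fix a concave modulus of continuity $\omega$ on the unit sphere. If $\omega$ is a Lipschitz modulus, the typical function with this modulus has no minimal exhauster. For every other $\omega$, including $t^\alpha$ with $0<\alpha<1$, the typical function has continuum many. The same holds for the typical continuous p.h. function (Theorem 5.4). Here a property is *typical* if it fails only on a set of the first Baire category.

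Throughout, functions are real-valued, $S$ is the Euclidean unit sphere, and $B$ is the closed unit ball. A p.h. function is identified with its restriction to $S$. It is Lipschitz on $S$ if and only if it is Lipschitz on $R^n$. We assume $n\ge2$, although the proof of Theorem 2.4 does not need this.

Section 2 treats minimality by inclusion. Section 3 gives a necessary condition for a Lipschitz function to have a minimal exhauster, and Section 4 gives a sufficient condition for a continuous function. Both are applied to typical functions in Section 5. Section 6 is a summary.

## 2. Existence of exhausters minimal by inclusion

We first recall the two definitions from [10].

**Definition 2.1.** An upper (lower) exhauster $E$ of $h$ is *minimal by inclusion* if no proper subfamily of $E$ is an upper (lower) exhauster of $h$. It is *minimal* if $E$ is the only upper (lower) exhauster of $h$ each of whose members is contained in a member of $E$.

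Call a nonempty compact convex set $C$ a *majorant* of $h$ if $p_C\ge h$, and a *minimal majorant* if no proper subset of it is a majorant. Every majorant contains a minimal one (cf. [5]). Indeed, for fixed $g$ the sets $\{v\in C\mid (v,g)\ge h(g)\}$ are nonempty and compact, so the intersection of a chain of majorants is a majorant, and Zorn's lemma applies.

The *contact set* of a majorant is

$$K(C)=\{g\in S\mid p_C(g)=h(g)\}.$$

If $C$ belongs to an upper exhauster $E$, we call $g\in S$ a *private direction* of $C$ when

$$\inf_{C'\in E\setminus\{C\}}p_{C'}(g)>h(g),$$

with $\inf\emptyset=+\infty$. A private direction necessarily lies in $K(C)$.

**Lemma 2.2.** *Let $E$ be an upper exhauster of $h$.*

(a) *$E$ is minimal by inclusion if and only if each of its members has a private direction. In this case $E$ is at most countable.*

(b) *$E$ is minimal if and only if it is minimal by inclusion and consists of minimal majorants.*

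**Proof.** (a) A member $C$ has a private direction exactly when $E\setminus\{C\}$ is not an exhauster. Such a member cannot be a Hausdorff limit of other members. Hence an exhauster minimal by inclusion is a discrete subset of a separable metric space, and is at most countable.

(b) Discarding a redundant member, or replacing a member by a smaller majorant, produces another exhauster whose members lie in members of $E$. This proves necessity. Conversely, let $E$ have both properties, and let each member of an exhauster $\tilde E$ lie in a member of $E$. The members of $\tilde E$ are majorants, so $\tilde E\subset E$, and therefore $\tilde E=E$. □

The obvious upper exhauster of $-\|g\|$ consists of the singletons $\{v\}$, $v\in S$. A subfamily is an exhauster exactly when it is dense, so no subfamily is minimal by inclusion. Larger sets behave differently.

**Example 2.3.** For every primitive vector $z\in\mathbb Z^n$ (one whose coordinates have greatest common divisor 1) consider the disc

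$$D_z=-\frac{z}{\|z\|}+\{v\mid (v,z)=0,\ \|v\|\le\|z\|\}.$$

Its support function is

$$p_z(g)=-\frac{(z,g)}{\|z\|}+\sqrt{\|z\|^2\|g\|^2-(z,g)^2}\ \ge\ -\|g\|.$$

For $g\in S$ the square root is the distance from $z$ to the line $Rg$. Let $0<\varepsilon<1$. By Minkowski's lattice point theorem, the cylinder of radius $\varepsilon$ around this line contains a nonzero integer vector. It therefore contains a primitive $z$ with $(z,g)\ge0$, and then $p_z(g)\le-\sqrt{1-\varepsilon^2}+\varepsilon$. So the discs form an upper exhauster of $-\|g\|$.

Now let $g=w/\|w\|$ with $w$ primitive. If $z\ne\pm w$, then $\|z\|^2\|w\|^2-(z,w)^2$ is a positive integer, so $p_z(g)\ge-1+1/\|w\|$. Also $p_{-w}(g)=1$. Thus $g$ is a private direction of $D_w$, and the exhauster is minimal by inclusion. □

The example uses two facts: every direction is well approximated by rational ones, and a rational direction is badly approximated by the other rational ones. For a general function we construct a set of directions with the same two properties.

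**Theorem 2.4.** *Every upper semicontinuous p.h. function $h:R^n\to R$ has an upper exhauster that is minimal by inclusion.*

**Proof.** For $L>0$ put

$$A(L)=\{y\in S\mid |h(y)|\le L,\ \ h(g)\le h(y)+L\|g-y\|\ \ \forall g\in S\}.$$

With $y\in A(L)$ associate the half-ball

$$C(y,L)=h(y)y+\{v\mid\|v\|\le6L,\ (v,y)\le0\}.$$

Its support function is

$$p_{y,L}(g)=h(y)(y,g)+6L\operatorname{dist}(g,R_+y). \tag{2}$$

For $g\in S$ we have $|(y,g)-1|\le\|g-y\|$ and

$$\tfrac12\|g-y\|\le\operatorname{dist}(g,R_+y)\le\|g-y\|.$$

The lower bound holds because $\|g-y\|\le\|g-ty\|+|1-t|\le2\|g-ty\|$ for $t\ge0$. Using the definition of $A(L)$, we obtain

$$h(g)+L\|g-y\|\ \le\ p_{y,L}(g)\ \le\ h(y)+7L\|g-y\|\quad\forall g\in S. \tag{3}$$

In particular, $C(y,L)$ is a majorant with contact set $\{y\}$.

Let $L_k=k!$. We define sets $Y_1,Y_2,\dots$ inductively; some may be empty. Put

$$T_k=\{y\in A(L_k)\mid\|y-y'\|\ge1/L_k\ \ \forall y'\in Y_1\cup\dots\cup Y_{k-1}\},$$

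and let $Y_k$ be a maximal subset of $T_k$ whose points are at mutual distances at least $1/(kL_k)$. We claim that

$$E=\{C(y,L_k)\mid k\ge1,\ y\in Y_k\}$$

is the required family.

To see that $E$ is an exhauster, fix $x\in S$ and let $x_k$ maximize $h(\cdot)-L_k\|\cdot-x\|$ over $S$. Then

$$h(x_k)\ge h(x)+L_k\|x_k-x\|,\qquad h(g)\le h(x_k)+L_k\|g-x_k\|\quad\forall g\in S. \tag{4}$$

Since $h$ is bounded above on $S$, we have $x_k\to x$. Upper semicontinuity and (4) now give $h(x_k)\to h(x)$ and $\delta_k:=L_k\|x_k-x\|\to0$. Hence $x_k\in A(L_k)$ for large $k$.

For such $k$ there are $j=j(k)\le k$ and $y_k\in Y_j$ with $L_j\|x_k-y_k\|<1/k$. If $x_k\in T_k$, this follows with $j=k$ from the maximality of $Y_k$. If $x_k\notin T_k$, then $\|x_k-y_k\|<1/L_k$ for some $y_k\in Y_j$ with $j<k$, and $L_j/L_k\le1/k$. In both cases

$$L_{j(k)}\|x-y_k\|\le\delta_k+1/k\to0.$$

Thus $y_k\to x$, and (3) gives

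$$h(x)\le\inf_{C\in E}p_C(x)\le\limsup_{k\to\infty}\big(h(y_k)+7L_{j(k)}\|x-y_k\|\big)\le h(x).$$

Finally, let $y\in Y_k$ and $y'\in Y_j$ with $y'\ne y$. By (3),

$$p_{y',L_j}(y)-h(y)\ \ge\ L_j\|y-y'\|\ \ge\ \begin{cases}1/L_k,&j<k,\\ 1/k,&j=k,\\ 1,&j>k.\end{cases}$$

So $y$ is a private direction of $C(y,L_k)$, and Lemma 2.2 applies. □

Passing to $-h$ gives the counterpart for lower exhausters.

**Theorem 2.5.** *Every lower semicontinuous p.h. function on $R^n$ has a lower exhauster that is minimal by inclusion. In particular, every continuous p.h. function has both an upper and a lower exhauster minimal by inclusion.*

**Remark 2.6.** The same proof shows that an upper semicontinuous p.h. function on any Banach space is the infimum of a family of continuous sublinear functions from which no member can be discarded. Boundedness above on $S$ follows from upper semicontinuity at the origin. In (2) replace $(y,\cdot)$ by a norming functional of $y$. Obtain $Y_k$ from Zorn's lemma, and the points satisfying (4) from Ekeland's principle [4]. The remaining steps are unchanged.

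## 3. A necessary condition for the existence of minimal exhausters

The radii of the discs in Example 2.3 tend to infinity. The next result shows that this cannot be avoided. Its argument, that a private direction persists under small perturbations, appears in a planar setting in [12].

**Theorem 3.1.** *Let $E$ be an upper exhauster of $h$ that is minimal by inclusion and whose members lie in a common ball. Then for every $C\in E$ we have $h=p_C$ on a nonempty open set.*

**Proof.** We may assume $E\ne\{C\}$. The function $\psi=\inf_{C'\in E\setminus\{C\}}p_{C'}$ is Lipschitz, and $h=\min\{\psi,p_C\}$. The open set $\{\psi>p_C\}$ contains a private direction of $C$, so it is nonempty. □

The following lemma is a special case of [5, Theorem 4.1]. We include a short proof.

**Lemma 3.2.** *If a p.h. function $h$ is $L$-Lipschitz on $R^n$, then each of its minimal majorants lies in $LB$.*

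**Proof.** Let $C$ be a minimal majorant and put $q(g)=\inf_u\{p_C(u)+L\|g-u\|\}$. Then $h\le q\le\min\{p_C,L\|\cdot\|\}$, and $q$ is sublinear. So $q$ is the support function of a majorant contained in $C\cap LB$, and this majorant must be $C$. □

**Theorem 3.3.** *A Lipschitz p.h. function with a minimal upper (lower) exhauster is convex (concave) on some open ball.*

**Proof.** By Lemmas 2.2 and 3.2, a minimal upper exhauster satisfies the assumptions of Theorem 3.1. For lower exhausters consider $-h$. □

In particular, $-\|g\|$ has no minimal upper exhauster, as expected in [10]. The condition of Theorem 3.3 is not sufficient.

**Example 3.4.** Let $h(g)=\min_{v\in D}(v,g)$, where $D$ is compact and convex. By separation, $C$ is a majorant if and only if $C\cap D\ne\emptyset$. So the minimal majorants are the points of $D$.

A set $V\subset D$ gives an exhauster exactly when $\operatorname{cl}V$ contains the set $\operatorname{ext}D$ of extreme points. A point $v\in V$ then cannot be discarded exactly when it is extreme and isolated in $V$. Thus $h$ has a minimal upper exhauster if and only if the isolated points of $\operatorname{ext}D$ are dense in $\operatorname{ext}D$. For a planar half-disc this fails, although $h$ is linear on two open cones. □

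## 4. A sufficient condition for the existence of minimal exhausters

The proof of Theorem 2.4 needs steeper and steeper majorants. By Lemma 3.2 these cannot be minimal when $h$ is Lipschitz. A rapidly oscillating function, however, can prevent a steep majorant from being made smaller. The following definition records what we need.

For a majorant $C$ of a continuous p.h. function $h$ put

$$N(C)=\{g\in S\mid p_C(g)\le h(g)+1\}\supset K(C).$$

**Definition 4.1.** Let $\rho>0$. A *$\rho$-system* for $h$ is a finite family $F$ of minimal majorants of $h$ such that

(S1) the sets $K(C)$, $C\in F$, are nonempty and pairwise disjoint;

(S2) $\min_{C\in F}p_C<h+\rho$ on $S$;

(S3) $\operatorname{diam}N(C)<\rho$ for every $C\in F$.

**Theorem 4.2.** *Suppose that a continuous p.h. function $h$ has a $\rho$-system for every $\rho>0$. Then $h$ has exactly continuum many minimal upper exhausters, and each of them is countably infinite.*

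**Proof.** Let $F_m$ be $\rho_m$-systems with $1\ge\rho_m\to0$. We first show that $\bigcup_mF_m$ contains a minimal exhauster.

We construct finite families $E_1\subset E_2\subset\dots$ such that the members of $E_k$ have pairwise disjoint contact sets and

$$\varphi_k:=\min_{C\in E_k}p_C<h+1/k\quad\text{on }S. \tag{5}$$

Take $E_1=F_1$. Given $E_{k-1}$, consider the disjoint compact sets

$$K=\bigcup_{C\in E_{k-1}}K(C),\qquad Z=\{g\in S\mid\varphi_{k-1}(g)\ge h(g)+1/k\}.$$

If $Z=\emptyset$, put $E_k=E_{k-1}$. Otherwise choose $m$ with $\rho_m\le\min\{1/k,\operatorname{dist}(K,Z)\}$, and obtain $E_k$ by adding all $C\in F_m$ for which $N(C)$ meets $Z$.

For $g\in Z$, (S2) gives $C\in F_m$ with $p_C(g)<h(g)+1/k$. Then $g\in N(C)$, so this set has been added. This proves (5). By (S3), every added set satisfies $N(C)\cap K=\emptyset$, that is,

$$p_C>h+1\quad\text{on }K. \tag{6}$$

Together with (S1), this keeps the contact sets disjoint.

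By (5), $E=\bigcup_kE_k$ is an upper exhauster. Let $C\in E_k$ and $g\in K(C)$. The support functions of the finitely many other members of $E_k$ exceed $h(g)$ at $g$. By (6), those of all later members exceed $h(g)+1$. Hence $g$ is a private direction of $C$, and $E$ is minimal by Lemma 2.2.

It remains to count. For $C\in F_m$, the function $p_C-h$ vanishes at some point of $S$ and exceeds 1 at all points of $S$ at distance $\rho_m$ from it. This has two consequences.

First, $h$ is not Lipschitz, since otherwise Lemma 3.2 would give all these functions a common Lipschitz constant. So $h$ has no finite upper exhauster. By Lemma 2.2, each minimal upper exhauster is countably infinite, and there are at most continuum many of them.

Second, by continuity, a fixed set $C$ belongs to only finitely many $F_m$. Passing to a subsequence, we may assume that the families $F_m$ are pairwise disjoint. Take continuum many infinite sets $I\subset\mathbb N$ with pairwise finite intersections. (For example, enumerate the rationals and choose for each irrational number a sequence of rationals converging to it.) By the first part of the proof, each $\bigcup_{m\in I}F_m$ contains a minimal exhauster. These exhausters are infinite and have pairwise finite intersections, so they are distinct. □

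To verify that a majorant is minimal we use the polytope case of the sufficient condition in [10, Theorem 3.1]. Call a majorant $C$ *pinned* if it is a polytope with at least two vertices and each vertex is the unique maximizer of $(\cdot,g)$ over $C$ for some $g\in K(C)$. Any majorant contained in $C$ must then contain every vertex. Thus a pinned majorant is minimal.

The next example shows explicitly that an arbitrarily small perturbation of $-\|g\|$ can have minimal exhausters.

**Example 4.3.** Let $n=2$, $e(\theta)=(\cos\theta,\sin\theta)$ and $0<\varepsilon\le1/2$. Define $h$ by the Weierstrass-type series

$$h(e(\theta))=w(\theta)=-1+\varepsilon\sum_{i\ge2}\frac{\cos((i!)^2\theta)}{i!}.$$

We have $|w+1|<0.36$. We show that Theorem 4.2 applies.

For large $k$ put $r=(k!)^{-2}$, $a=\varepsilon/k!$ and $\theta_j=(2j+1)\pi r$, where $0\le j<(k!)^2$. All estimates below are uniform in $j$. Bounding the terms with $i<k$ through their derivatives and those with $i>k$ through their amplitudes gives

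$$|w(\theta_j+rs)-w(\theta_j)-a(1-\cos s)|\le a\eta_k(1+|s|),\qquad\eta_k\to0. \tag{7}$$

Let $c=w(\theta_j)+a$, so that $c<-0.6$ for large $k$, and put

$$Q(t)=\frac{w(\theta_j+t)-c\cos t}{|\sin t|},\qquad0<|t|<\pi.$$

The numerator is negative for $|t|\ge\pi/2$. By (7), it differs from $-a\cos(t/r)+c(1-\cos t)$ by at most $a\eta_k(1+|t|/r)$. So it is also negative for $|t|\le r$, and

$$\frac ra\,Q(t)\le\frac r{|\sin t|}+\pi\eta_k\quad(r\le|t|\le\pi/2),\qquad \frac ra\,Q\Big(\pm\frac{5\pi r}6\Big)\to\frac{3\sqrt3}{5\pi}>\frac1\pi.$$

Consequently, for large $k$, the function $Q$ attains its maxima $L_+$ on $(0,\pi)$ and $L_-$ on $(-\pi,0)$, and does so only at points with $|t|<\pi r$. Moreover $a/(\pi r)\le L_\pm\le2a/r$.

Let $C_j$ be the segment with endpoints $ce(\theta_j)+L_+e'(\theta_j)$ and $ce(\theta_j)-L_-e'(\theta_j)$. Then

$$p_{C_j}(e(\theta_j+t))=c\cos t+L_\pm|\sin t|\qquad(0\le\pm t\le\pi).$$

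So $C_j$ is a pinned majorant whose contact set lies in the arc $|t|<\pi r$. These arcs are disjoint, which gives (S1). Their closures cover the circle, and $p_{C_j}-h=O(a)$ on the $j$-th one. This gives (S2) for any fixed $\rho$ and large $k$.

For $3\pi/4\le|t|\le\pi$ we have $p_{C_j}-h>0.6/\sqrt2+0.6>1$. For $\rho/3\le|t|\le3\pi/4$ the difference tends uniformly to infinity, because $a/r\to\infty$. This gives (S3). □

## 5. Minimal exhausters of typical functions

Let $H$ be the Banach space of continuous p.h. functions on $R^n$ with the norm $\|h\|_S=\max_S|h|$. By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Put

$$H_\omega=\{h\in H\mid|h(g)-h(g')|\le\omega(\|g-g'\|)\ \ \forall g,g'\in S\},\qquad\omega'(0)=\lim_{t\downarrow0}\frac{\omega(t)}t\in(0,\infty].$$

The set $H_\omega$ is closed and convex in $H$, so it is a complete metric space.

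We need three lemmas. The first says that systems of pinned majorants survive perturbations.

**Lemma 5.1.** *If $h\in H$ has a $\rho$-system $F$ of pinned majorants, then every function in some neighbourhood of $h$ in $H$ has a $\rho$-system.*

**Proof.** Let $\delta_m=\|h_m-h\|_S\to0$. It suffices to find $\rho$-systems for $h_m$ when $m$ is large. For $C\in F$ the set $C+\delta_mB$ is a majorant of $h_m$. Choose a minimal majorant $C^m$ of $h_m$ inside it.

Let $v$ be a vertex of $C$, exposed by $g\in K(C)$. There is $v_m\in C^m$ with

$$(v_m,g)\ge h_m(g)\ge(v,g)-\delta_m.$$

Every limit point of $\{v_m\}$ lies in $C$ and maximizes $(\cdot,g)$ there, so $v_m\to v$. Hence $C^m\to C$ in the Hausdorff metric, and $p_{C^m}-h_m\to p_C-h$ uniformly on $S$.

This gives (S2) for large $m$. It also shows that the sets $K(C^m)$ and $N(C^m)$, formed with $h_m$, eventually lie in any given neighbourhoods of $K(C)$ and $N(C)$ respectively. So (S3) holds and the contact sets are disjoint.

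Finally, $C^m$ is not a point for large $m$. If $K(C^m)$ were empty, then $(1-t)C^m+tu$, with $u\in C^m$ and small $t>0$, would be a strictly smaller majorant of $h_m$. Thus (S1) holds too. □

We say that $f_m\to f$ *boundedly* if $f_m\to f$ in $H$ and the $f_m$ have a common Lipschitz constant on $S$. A function in $H$ is *piecewise linear* if it is linear on each of finitely many polyhedral cones covering $R^n$.

**Lemma 5.2.** *Let $f\in H$ be piecewise linear and let $\rho>0$. There are functions converging boundedly to $f$, each of which has a $\rho$-system of pinned majorants.*

**Proof.** By triangulating and subdividing, we cover $R^n$ with finitely many $n$-dimensional simplicial cones $\sigma$ with disjoint interiors, such that $\operatorname{diam}(\sigma\cap S)<\rho$ and $f$ agrees on $\sigma$ with a linear function $\ell_\sigma$. Write

$$\sigma=\{g\mid\lambda_{\sigma i}(g)\ge0\ \ \forall i\in1:n\},\qquad d_\sigma=\max\{0,-\lambda_{\sigma1},\dots,-\lambda_{\sigma n}\},$$

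where the linear forms $\lambda_{\sigma i}$ are independent. Replacing the negative coordinates $\lambda_{\sigma i}(g)$ by zero shows that $\operatorname{dist}(g,\sigma)$ is at most a constant times $d_\sigma(g)$. Since $f$ is Lipschitz, there is $M_0$ with $|f-\ell_\sigma|\le M_0d_\sigma$ on $R^n$ for all $\sigma$. Fix $M>2M_0$ so large that

$$\operatorname{diam}\{g\in S\mid(M/2-M_0)d_\sigma(g)\le2\}<\rho\quad\forall\sigma. \tag{8}$$

For $0<\varepsilon\le1/(2n)$ put

$$\mu_{\sigma i}=\lambda_{\sigma i}-\varepsilon\sum_{j=1}^n\lambda_{\sigma j},\qquad p_\sigma=\ell_\sigma+M\max\{0,-\mu_{\sigma1},\dots,-\mu_{\sigma n}\},\qquad\varphi_\varepsilon=\min_\sigma p_\sigma.$$

We have

$$\lambda_{\sigma i}=\mu_{\sigma i}+\frac\varepsilon{1-n\varepsilon}\sum_{j=1}^n\mu_{\sigma j}. \tag{9}$$

So the forms $\mu_{\sigma i}$ are independent, and $p_\sigma$ is the support function of a simplex $C_\sigma$ with $n+1$ vertices.

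From $\sum_j\lambda_{\sigma j}\ge-nd_\sigma$ we get $-\mu_{\sigma i}\ge-\lambda_{\sigma i}-d_\sigma/2$. Hence

$$p_\sigma\ge\ell_\sigma+\frac M2d_\sigma\ge f+\Big(\frac M2-M_0\Big)d_\sigma. \tag{10}$$

On the other hand, $p_\sigma\le f+M\varepsilon\sum_j\lambda_{\sigma j}$ on $\sigma$. As $M$ is fixed, it follows that $\varphi_\varepsilon\to f$ boundedly when $\varepsilon\to0$.

Let $\sigma'=\{g\mid\mu_{\sigma i}(g)\ge0\ \forall i\}$. By (9), the points of $\sigma'\cap S$ are interior to $\sigma$, so they belong to no other cone $\tau$. By (10), at these points $p_\sigma=f<p_\tau$ for all $\tau\ne\sigma$. Thus the pairwise disjoint, relatively open sets

$$U_\sigma=\{g\in S\mid p_\sigma(g)<p_\tau(g)\ \ \forall\tau\ne\sigma\}$$

satisfy $U_\sigma\supset\sigma'\cap S$.

Choose a set $G_\sigma\subset U_\sigma$ of $n+1$ points as follows. At one of them all the $\mu_{\sigma i}$ are positive. For each $i$ we take a point just outside the $i$-th facet of $\sigma'$, at which $\mu_{\sigma i}$ is negative and the other forms are positive. These directions expose the $n+1$ vertices of $C_\sigma$. Put $G=\bigcup_\sigma G_\sigma$ and

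$$f_\varepsilon(g)=\varphi_\varepsilon(g)-\varepsilon\operatorname{dist}(g,G),\qquad g\in S.$$

Then $f_\varepsilon\to f$ boundedly. Each $C_\sigma$ is a majorant of $f_\varepsilon$ with contact set exactly $G_\sigma$. So it is pinned, and (S1) holds. Condition (S2) holds when $2\varepsilon<\rho$. For small $\varepsilon$ we have $f_\varepsilon\le f+1$ on $S$, and then (S3) follows from (10) and (8). □

The Lipschitz constants in Lemma 5.2 depend on $\rho$ but not on the size of the perturbation. This is why the approximation can be carried out inside $H_\omega$ whenever $\omega'(0)=\infty$.

**Lemma 5.3.** *Let $X=H$, or let $X=H_\omega$ with $\omega'(0)=\infty$. For every $\rho>0$, the functions in $X$ having a $\rho$-system of pinned majorants are dense in $X$.*

**Proof.** First, every Lipschitz $f\in H$ is a bounded limit of piecewise linear functions. Let $L$ be a Lipschitz constant of $f$ on $R^n$ for the norm $\|\cdot\|_1$, let $\{y_i\}$ be dense in $S$, and put

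$$q_i(g)=\inf_{t\ge0}\{tf(y_i)+L\|g-ty_i\|_1\}.$$

Then $q_i\ge f$ and $q_i(y_i)=f(y_i)$. Each $q_i$ is sublinear, polyhedral (see [9, Section 19]) and $L$-Lipschitz for $\|\cdot\|_1$. Hence $\min_{i\le m}q_i\to f$ boundedly. Since Lipschitz functions are dense in $H$, Lemma 5.2 settles the case $X=H$.

Now let $X=H_\omega$. Denote by $X_0$ the set of Lipschitz functions that belong to $H_{\theta\omega}$ for some $\theta\in(0,1)$.

The set $X_0$ is dense in $X$. Indeed, $\omega_L(t)=\min\{\omega(t),Lt\}$ is a modulus, and in particular is subadditive. For $h\in X$, McShane's formula [8]

$$h_L(g)=\max_{y\in S}\{h(y)-\omega_L(\|g-y\|)\},\qquad g\in S,$$

defines a function in $H_{\omega_L}$ with $0\le h_L-h\le\max_{[0,2]}(\omega-\omega_L)$. This bound tends to zero as $L\to\infty$, and $\theta h_L\in X_0$ for $0<\theta<1$.

Next, if $f\in X_0$ and $f_m\to f$ boundedly, then $f_m\in X_0$ for large $m$. Let $f\in H_{\theta\omega}$ and $\kappa=(1-\theta)/2$, and let $\Lambda$ be a common Lipschitz constant of $u_m=f_m-f$ on $S$. Choose $t_0>0$ with $\Lambda t\le\kappa\omega(t)$ for $t\le t_0$. For large $m$ we have $2\|u_m\|_S\le\kappa\omega(t_0)$. Then, for $g,g'\in S$ and $t=\|g-g'\|$,

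$$|u_m(g)-u_m(g')|\le\min\{\Lambda t,\,2\|u_m\|_S\}\le\kappa\omega(t).$$

So $f_m\in H_{(\theta+\kappa)\omega}$, and $\theta+\kappa<1$.

Applying this observation to the piecewise linear approximations shows that the piecewise linear members of $X_0$ are dense in $X$. Applying it again to the functions of Lemma 5.2 completes the proof. □

**Theorem 5.4.** *Let $n\ge2$ and let $\omega$ be a modulus.*

(a) *If $\omega'(0)=\infty$, the typical function in $H_\omega$ has continuum many minimal upper exhausters and continuum many minimal lower exhausters. The same is true of the typical function in $H$.*

(b) *If $\omega'(0)<\infty$, the typical function in $H_\omega$ has neither a minimal upper nor a minimal lower exhauster.*

**Proof.** The map $h\mapsto-h$ is an isometry of each of these spaces onto itself, so it suffices to consider upper exhausters.

(a) Let $X$ be the space in question, and let $O_k$ be the interior in $X$ of the set of functions having a $(1/k)$-system. By Lemmas 5.1 and 5.3, $O_k$ is dense. Theorem 4.2 applies to every function in the dense $G_\delta$ set $\bigcap_kO_k$.

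(b) By concavity $\omega(t)\le\omega'(0)t$, so all members of $H_\omega$ are Lipschitz. For an open ball $U$ let $X_U$ be the closed set of those $h\in H_\omega$ that are convex on $U$. By Theorem 3.3, every member of $H_\omega$ with a minimal upper exhauster lies in some $X_U$ for which $U$ has rational centre and radius. It remains to show that $X_U$ has empty interior.

A function $h\in X_U$ is differentiable at some $g_0\in U\setminus\{0\}$. Take a unit vector $u$ orthogonal to $g_0$ and put $f(g)=-\frac12\omega(2)|(u,g)|$. Since $\omega(t)\ge\frac12\omega(2)t$ on $[0,2]$, we have $f\in H_\omega$. For $0<t<1$ the function $(1-t)h+tf$ belongs to $H_\omega$. Its restriction to the line $g_0+Ru$ has left derivative greater than its right derivative at $g_0$, so it is not in $X_U$. These functions tend to $h$ as $t\to0$. □

## 6. Summary

Minimality of an exhauster combines two requirements. For an upper semicontinuous p.h. function each can be met separately: the one on shape by [5], and the one on redundancy by Theorem 2.4. For $n\ge2$, the typical function with a given concave modulus of continuity allows both to be met at once exactly when the modulus is not Lipschitz. In that case minimal exhausters are also far from unique.

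We have not characterized the individual functions that have a minimal exhauster. The necessary condition of Theorem 3.3 is not sufficient, by Example 3.4. The sufficient condition of Theorem 4.2 is not necessary, since it excludes sublinear functions. It would be interesting to find an exact criterion for Lipschitz functions, and to decide whether a Brownian bridge on the circle almost surely has a minimal exhauster.
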